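\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{\bf The $m$th Gini index of a gamma population:\\
Unbiased estimation from fewer than $m$ observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known unbiased estimator of the $m$th Gini index of a gamma population requires $n\geqslant m$ observations. We show that two observations suffice for every $m$, with shape and rate unknown, and we give the minimum variance unbiased estimator explicitly. If $n\geqslant 9$, this estimator lies in $[0,1]$ for every $m$. Its relative variance is within $O(n^{-2})$ of the Cram\'er--Rao bound, uniformly in $m$ and in both parameters. The proofs rest on a partial fraction expansion of the expected maximum and on a continuation of the Lorenz curve to complex shapes. They also yield minimum variance unbiased estimators of all gamma quantiles and Lorenz ordinates.
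\end{abstract}

\section{Introduction}\label{sec:01}

The $m$th Gini index $IG_m$ of \cite{Gavilan2024} measures inequality through the expected range of $m$ incomes, so that large values of $m$ probe the extremes of a population. \cite{VS2026a} proved that its sample version $\widehat{IG}_m$ is unbiased under gamma sampling, extending the case $m=2$ of \cite{Baydil2025}. A short argument based on the independence of proportions and sum was given for $m=2$ by \cite{Shih2025}. Unbiasedness has since been obtained for linear order-statistic indices \citep{VS2026b} and for a general class of homogeneous indices \citep{VSQ2026}. These estimators average over subsamples of size $m$, and so they exist only for $n\geqslant m$. Can the expected range of $m$ incomes be estimated without bias when fewer than $m$ incomes are observed? If so, is the estimator a reasonable one?

We answer the first question completely: for every $m$, a uniformly minimum variance unbiased estimator (UMVUE) of $IG_m$ exists if and only if $n\geqslant2$ (Theorem \ref{thm:exist}). The second question is more delicate, since unbiased extrapolation tends to produce impossible values. For instance, when $n<m$, every unbiased estimator of the expected smallest share among $m$ incomes is sometimes negative (Proposition \ref{prop:halves}). Nevertheless, nine observations keep the UMVUE of $IG_m$ in $[0,1]$ for all $m$ (Theorem \ref{thm:range}). Its relative variance is at most $8/n+O(n^{-2})$, however large $m$ is (Theorem \ref{thm:eff}). There is also a gain where $\widehat{IG}_m$ is defined: for exponential data and $m=n$, the variance drops by a factor of order at least $n/\log^2n$.

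The closest work on the statistical side is \cite{Papadatos2022}, who found the UMVUEs of the gamma shape, the rate and their reciprocals. We use the same classical reduction to a Laplace inversion, based on the law of the ratio of geometric to arithmetic mean \citep{Glaser1976}. The new ingredients are Theorems \ref{thm:pf} and \ref{thm:lorenz}, which control the index at complex values of the shape. The power series in Theorem \ref{thm:lorenz} is used in the numerical inversion of the incomplete gamma function \citep{Gil2012}, and gamma quantiles are studied as functions of a real shape by \cite{Pedersen2023}. Our bounds on that series use the extremal point method of \cite{Jack1971} and \cite{Miller1978}.

Section \ref{sec:02} treats the index as a function of the shape. Section \ref{sec:03} contains the results on estimation, Section \ref{sec:04} compares the two estimators in an example, and Section \ref{sec:05} states what remains open.

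\section{The $m$th Gini index as a function of the shape}\label{sec:02}

Let $X_1,X_2,\ldots$ be iid $\text{Gamma}(\alpha,\lambda)$, with mean $\mu=\alpha/\lambda$. Put
\[
U_m(\alpha)=\frac{\E[\max\{X_1,\ldots,X_m\}]}{m\mu},\qquad
L_m(\alpha)=\frac{\E[\min\{X_1,\ldots,X_m\}]}{m\mu},\qquad
IG_m=U_m-L_m .
\]
These quantities are free of $\lambda$, and we take $\lambda=1$ in this section. Inclusion--exclusion gives
\begin{equation}\label{eq:ie}
L_m=\sum_{j=1}^m(-1)^{j-1}\binom{m-1}{j-1}U_j .
\end{equation}

We write $\HH=\{\alpha\in\mathbb C:\re\alpha>0\}$. A function on $(0,\infty)$ is completely monotone (CM) if it is the Laplace transform of a positive measure. Products and mixtures of CM functions are CM.

The following facts are in \citet[Chapter 8]{DLMF}. The distribution function of $X_1$ is
\[
F_\alpha(x)=x^\alpha\gamma^*(\alpha,x)=1-\frac{\Gamma(\alpha,x)}{\Gamma(\alpha)},
\qquad
\gamma^*(\alpha,x)=e^{-x}\sum_{j\geqslant0}\frac{x^j}{\Gamma(\alpha+j+1)},
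\]
where $\gamma^*$ is entire in both variables. These formulas also define $F_\alpha(x)$ for complex $\alpha$ and $x$. For fixed $\alpha$,
\begin{equation}\label{eq:asy}
\Gamma(\alpha,x)\sim x^{\alpha-1}e^{-x}\qquad\text{as }x\to\infty,\text{ uniformly in }|\arg x|\leqslant\pi .
\end{equation}
For real $\alpha<1$ and $|\arg x|<\pi$,
\begin{equation}\label{eq:nozero}
\Gamma(\alpha,x)=\frac{x^\alpha e^{-x}}{\Gamma(1-\alpha)}\int_0^\infty\frac{t^{-\alpha}e^{-t}}{x+t}\,\dd t\neq0,
\end{equation}
because the integral is positive for $x>0$ and is non-real otherwise.

\begin{lemma}\label{lem:limit}
Let $\alpha\notin\{0,-1,-2,\ldots\}$. If $F_\alpha(x)$ has a finite limit as $x\to\infty$ along a path in $|\arg x|<\pi$, then this limit is $1$.
\end{lemma}
\begin{proof}
Otherwise, by \eqref{eq:asy}, $x^{\alpha-1}e^{-x}$ has a finite non-zero limit. Its continuous logarithm $(\alpha-1)\log x-x$ then converges, which is impossible as $x\to\infty$.
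\end{proof}

\begin{theorem}\label{thm:pf}
For $m\geqslant2$ and $k\geqslant1$, let $k^2w_{m,k}$ be the coefficient of $x^{k-1}$ in $\gamma^*(-k/m,x)^m$. Then $w_{m,k}=0$ if $m$ divides $k$, and $w_{m,k}>0$ otherwise. Moreover, $\sum_kw_{m,k}=1-1/m$ and
\begin{equation}\label{eq:pf}
U_m(\alpha)=\frac1m+\sum_{k\geqslant1}w_{m,k}\,\frac{k}{k+m\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
Constants in this proof may depend on $m$.

\emph{Step 1: Continuation.} The formula
\[
U_m(\alpha)=\int_0^\infty F_\alpha(x)^{m-1}\frac{x^\alpha e^{-x}}{\Gamma(\alpha+1)}\,\dd x
\]
shows that $U_m$ is holomorphic for $\re\alpha>-1/m$, with $U_m(0)=1$. On the Riemann surface of $\log z$, let $H(z)=z^\alpha\gamma^*(\alpha,-z)$. Then
\[
H(xe^{\pm i\pi})=e^{\pm i\pi\alpha}F_\alpha(x),\qquad H'(z)=z^{\alpha-1}e^z/\Gamma(\alpha).
\]
Define
\[
J(\alpha)=\frac1{2\pi i}\int z\,\dd\bigl(H(z)^m\bigr),
\]
where the integral is over a Hankel loop from $\infty e^{-i\pi}$ around the origin to $\infty e^{i\pi}$. The function $J$ is entire. Since $H\to e^{\pm i\pi\alpha}$ at the ends, bounding $H'$ on a fixed loop gives $|J(\alpha)|\leqslant\exp\{C(1+|\alpha|^2)\}$. For $\alpha>0$, collapsing the loop onto the cut gives
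\begin{equation}\label{eq:UJ}
U_m(\alpha)=-\frac{\pi J(\alpha)}{m\alpha\sin(\pi m\alpha)} .
\end{equation}
Thus $U_m$ is meromorphic in $\mathbb C$, with at most simple poles at the points $-k/m$, $k\geqslant1$. At such a point $H^m=z^{-k}\gamma^*(\alpha,-z)^m$ is single-valued, and the residue theorem gives
\begin{equation}\label{eq:Jres}
J(-k/m)=(-1)^kk^2w_{m,k}.
\end{equation}
Hence the principal part of $U_m$ there is $w_{m,k}\,k/(k+m\alpha)$.

\emph{Step 2: Positivity.} Let $\alpha=-k/m$. If $\alpha$ is an integer, then $\gamma^*(\alpha,x)^m=x^k$ and $w_{m,k}=0$. Otherwise $\omega=e^{i\pi\alpha}$ is not real. On $(0,\infty)$, the derivative $H'$ has constant sign and is integrable at neither end, so $H$ has a zero $z_0>0$. Let $z(r)$, $0\leqslant r<r_*$, be the maximal solution of
\[
z'(r)=\omega/H'(z(r)),\qquad z(0)=z_0 ,
\]
so that $H(z(r))=r\omega$.

The curve enters the upper half-plane, because $\Gamma(\alpha)\sin(\pi\alpha)=\pi/\Gamma(1-\alpha)>0$. It cannot return to the ray $\arg z=0$, where $H$ is real. It cannot reach the ray $\arg z=\pi$, which is invariant because $\omega/H'$ is real on it. Therefore $x(r)=z(r)e^{-i\pi}$ satisfies $-\pi<\arg x(r)<0$ and $F_\alpha(x(r))=r$ for $0<r<r_*$. By \eqref{eq:nozero}, $r_*\leqslant1$. Since $H(z)\to\infty$ as $z\to0$, maximality forces $z(r)\to\infty$ as $r\to r_*$. Lemma \ref{lem:limit} then gives $r_*=1$.

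By \eqref{eq:asy}, $x(r)^{\alpha-1}e^{-x(r)}\sim(1-r)\Gamma(\alpha)$ as $r\to1$. Comparing continuous arguments shows that $\im x(r)$ is bounded, and comparing moduli shows that $\re x(r)\to+\infty$. So the curve and its mirror image form a Hankel loop on which we may compute $J$. As $\omega^m=(-1)^k$, equation \eqref{eq:Jres} becomes
\[
k^2w_{m,k}=\frac m\pi\int_0^1r^{m-1}\im z(r)\,\dd r>0 .
\]

\emph{Step 3: Growth.} Let $|\alpha|\geqslant1$. If $|\arg\alpha|\leqslant\pi/3$, rotate the path in the first formula of Step 1 to $x=\alpha\zeta$, $\zeta>0$. By Stirling's formula,
\[
|\dd F_\alpha|\leqslant C|\alpha|^{1/2}e^{-|\alpha|(\zeta-1-\log\zeta)/2}\,\dd\zeta/\zeta .
\]
Hence $\int(1+\zeta)|\dd F_\alpha|\leqslant C$, and $U_m=\int\zeta F_\alpha^{m-1}\dd F_\alpha$ is bounded in this sector.

If $s=-\alpha$ satisfies $|\arg s|\leqslant\pi/3$, use the loop $z=s\zeta$ with $\zeta=\theta\cot\theta+i\theta$, $|\theta|<\pi$. On it, $v=\log\zeta+1-\zeta$ is real and positive, except for a double zero at $\theta=0$, and $v\sim|\zeta|$ at the ends. The reflection formula and Stirling's formula give
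\[
|\dd H|=\left|\frac{s^{-s}e^s}{\Gamma(-s)}\,e^{-sv}\,\frac{\dd\zeta}\zeta\right|
\leqslant C|s|^{1/2}e^{\pi|\im s|}e^{-|s|v/2}\left|\frac{\dd\zeta}\zeta\right| .
\]
Hence $\int(1+|\zeta|)|\dd H|$ and $\sup|H|$ on the loop are at most $Ce^{\pi|\im s|}$, and $|J(\alpha)|\leqslant C|\alpha|e^{m\pi|\im\alpha|}$. By \eqref{eq:UJ}, $U_m$ is bounded on the part of this sector where $\operatorname{dist}(m\alpha,\mathbb Z)\geqslant1/2$.

The two remaining sectors have opening $\pi/3$. There $U_m$ is holomorphic, of order at most $2$, and bounded on the sides. It is therefore bounded, by the Phragm\'en--Lindel\"of theorem.

\emph{Step 4: Expansion.} By Step 3, $U_m$ is uniformly bounded on the circles $|m\beta|=K+1/2$, $K\in\mathbb N$. Integrating $\alpha U_m(\beta)/\{\beta(\beta-\alpha)\}$ over them gives
\begin{equation}\label{eq:pf2}
1-U_m(\alpha)=\sum_{k\geqslant1}w_{m,k}\,\frac{m\alpha}{k+m\alpha}.
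\end{equation}
As $\alpha\to+\infty$, we have $X_i/\alpha\to1$ in $L^1$, so $U_m(\alpha)\to1/m$. Monotone convergence gives $\sum_kw_{m,k}=1-1/m$, and \eqref{eq:pf} follows.
\end{proof}

\begin{remark}
For $m=2$ we find $w_{2,1}=1/\pi$ and $w_{2,3}=1/(6\pi)$. These values agree with the residues of the classical expression $IG_2=2U_2-1=\Gamma(\alpha+\frac12)/\{\sqrt\pi\,\Gamma(\alpha+1)\}$ of \cite{McDonald1979}.
\end{remark}

The coefficients in \eqref{eq:ie} alternate and are exponentially large, so Theorem \ref{thm:pf} does not directly bound $IG_m$ uniformly in $m$. For that purpose we use the Lorenz curve $\ell_\alpha(p)=\alpha^{-1}\int_0^pF_\alpha^{-1}(t)\,\dd t$.

\begin{theorem}\label{thm:lorenz}
There are functions $q_\alpha(u)$ and $y_\alpha(u)$, holomorphic in $(\alpha,u)\in\HH\times\{|u|<1\}$ and vanishing at $u=0$, such that
\[
F_\alpha^{-1}(p)=q_\alpha(p^{1/\alpha}),\qquad \ell_\alpha(p)=p\,y_\alpha(p^{1/\alpha})\qquad(\alpha>0,\ 0<p<1).
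\]
On their whole domain,
\begin{equation}\label{eq:ybounds}
1-y_\alpha(u)\notin(-\infty,0],\qquad |y_\alpha(u)|\leqslant1+\frac{|\alpha|}{\re\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
For $\re\alpha>-1$, let $q=q_\alpha$ be the local inverse at $0$ of $x\mapsto x\,\gamma^*(\alpha,x)^{1/\alpha}$, with the branch $\log\gamma^*(\alpha,0)=-\log\Gamma(1+\alpha)$. Since $\gamma^*(0,x)\equiv1$, this germ depends holomorphically on $\alpha$ also at $\alpha=0$. Let $R(\alpha)$ be its radius of convergence. Put $\phi(x)=\Gamma(\alpha+1)e^x\gamma^*(\alpha,x)$ and $\delta=u\,\dd/\dd u$. From $F_\alpha(q(u))=u^\alpha$ and $x\phi F_\alpha'=\alpha F_\alpha$ we obtain
\begin{equation}\label{eq:ode}
\delta q=q\,\phi(q).
\end{equation}
The series for $\phi$ gives $x\phi'(x)=(x-\alpha)\phi(x)+\alpha$.

The zeros of $x\phi(x)$ are equilibria of \eqref{eq:ode}, so $q$ omits them for $0<|u|<R(\alpha)$. Hence
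\[
\Phi=\phi\circ q,\qquad \xi=\log\Phi,\qquad y=y_\alpha=1-1/\Phi
\]
are holomorphic in $|u|<R(\alpha)$, with $\xi(0)=y(0)=0$. We have $\delta\xi=(q-\alpha)\Phi+\alpha$ and $\delta y=q-\alpha y$. Differentiating again and eliminating $q$ gives
\begin{align}
\delta^2\xi&=\Phi\,\delta\xi+\alpha\Phi(\Phi-1)+(\delta\xi-\alpha)\,\delta\xi,\label{eq:xi}\\
\delta^2y&=\frac{\delta y+\alpha y}{1-y}-\alpha\,\delta y.\label{eq:y}
\end{align}

\emph{Step 1: The bounds \eqref{eq:ybounds} hold for $\alpha\in\HH$ and $|u|<R(\alpha)$.} Suppose that $\im\xi$ takes a value $\chi>0$, and consider a point of least modulus where it does. At that point $\im\xi$ is maximal over a closed disc centred at $0$. Its angular derivative vanishes, its radial derivative is non-negative, and its second angular derivative is non-positive. That is, $\delta\xi=i\kappa$ with $\kappa\geqslant0$, and $\im\delta^2\xi\geqslant0$. By \eqref{eq:xi},
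\[
0\leqslant\kappa(\re\Phi-\re\alpha)+\im\{\alpha\Phi(\Phi-1)\}.
\]
If $\im\alpha\geqslant0$ and $\chi=\pi/2$, the right side equals
\[
-(\kappa+|\Phi|)\re\alpha-|\Phi|^2\im\alpha<0 .
\]
If $\im\alpha<0$ and $\chi=\pi$, it equals
\[
-\kappa(|\Phi|+\re\alpha)+|\Phi|(|\Phi|+1)\im\alpha<0 .
\]
So $\im\xi<\pi$ in both cases. Passing to $\bar\alpha$ gives $\im\xi>-\pi$. Since $1-y=e^{-\xi}$, this proves the first bound.

Next consider a point where $|y|$ is maximal on a circle centred at $0$. There $\delta y=\kappa y$ with $\kappa$ real, and $\kappa\geqslant1$ by Schwarz's lemma. The second angular derivative of $\log|y|$ is non-positive, so $\re(\delta^2y/y)\geqslant\kappa^2$. By \eqref{eq:y},
\[
|1-y|\leqslant\frac{|\kappa+\alpha|}{\kappa(\kappa+\re\alpha)}\leqslant\frac{|\alpha|}{\re\alpha}
\]
at this point, which proves the second bound.

\emph{Step 2: $R_*=\min\{R,1\}$ is lower semicontinuous on $\re\alpha>-1$ and continuous on $\HH$.} Let $r<R(\alpha_0)$. For $t$ large, $q_\alpha(e^{-t}u)$ is jointly holomorphic for $|u|\leqslant r$ and $\alpha$ near $\alpha_0$. By \eqref{eq:ode}, applying the time-$t$ flow of the vector field $x\phi(x)$ to this value continues $q_\alpha$ to $u$. The domain of this flow is open in $(\alpha,x)$, so $R(\alpha)\geqslant r$ near $\alpha_0$.

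For $\alpha\in\HH$, Step 1 shows that $e^{\xi/2}$ has positive real part. Hence $|\Phi(u)|\leqslant(r+|u|)^2/(r-|u|)^2$ whenever $|u|<r\leqslant R(\alpha)$. Also
\[
q(u)=q'(0)\,u\exp\int_0^u\frac{\Phi(v)-1}{v}\,\dd v .
\]
So if $\alpha_j\to\alpha\in\HH$ and $R(\alpha_j)\geqslant r$, the functions $q_{\alpha_j}$ are locally uniformly bounded in $|u|<r$. Their Taylor coefficients converge to those of $q_\alpha$, and thus $R(\alpha)\geqslant r$.

\emph{Step 3: If $\alpha\in\HH$ and $R(\alpha)<\infty$, then $\log R(\alpha)\in2\pi\im(1/\alpha)\,\mathbb Z$.} Let $u_0$ be a singular point on the circle of convergence, and put $x(t)=q(u_0e^t)$ for $t<0$. Then $x(t)\to\infty$ as $t\uparrow0$, since otherwise the local existence theorem for \eqref{eq:ode} would continue $q$ across $u_0$.

The formula $\phi(x)=\alpha\int_0^1e^{xv}(1-v)^{\alpha-1}\dd v$ shows that $|x\phi(x)|$ is bounded, by $K$ say, within distance $1$ of $(-\infty,0]$. If $x(t)$ met this half-line at a time $t>-1/K$, it would stay bounded up to time $0$. It therefore avoids the half-line for $t>-1/K$. For these $t$, the principal branch satisfies $F_\alpha(x(t))=\exp\{\alpha(t+\log u_0)\}$ with a fixed value of $\log u_0$. Lemma \ref{lem:limit} gives $\log u_0\in(2\pi i/\alpha)\mathbb Z$, and we take real parts.

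\emph{Step 4: Conclusion.} By Steps 2 and 3, the function $\log R_*(\alpha)/\{2\pi\im(1/\alpha)\}$ is continuous and integer-valued on each open quadrant of $\HH$, hence constant there. Let $\alpha\to0$ along the bisector of the quadrant. Then $|\im(1/\alpha)|\to\infty$, while $R_*$ stays bounded away from $0$ by lower semicontinuity at $0$. The constant is therefore $0$. By continuity, $R\geqslant1$ on all of $\HH$. Joint holomorphy follows from the local bounds in Step 2.

Finally, let $\alpha>0$. Then $x=q(p^{1/\alpha})$ is positive and $F_\alpha(x)=p$. Moreover,
\begin{equation}\label{eq:ell}
\ell_\alpha(p)=F_{\alpha+1}(x)=p-\frac{x^\alpha e^{-x}}{\Gamma(\alpha+1)}=p\left\{1-\frac1{\phi(x)}\right\},
\end{equation}
which equals $p\,y_\alpha(p^{1/\alpha})$.
\end{proof}

\begin{corollary}\label{cor:bounds}
Let $m\geqslant2$.
\begin{itemize}
\item[(a)] The function $\alpha^{-4}IG_m(\alpha)$ is CM.
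\item[(b)] For $\alpha>0$ and $z\in\HH$,
\[
\alpha|IG_m'(\alpha)|\leqslant2\,IG_m(\alpha),\qquad |IG_m(\alpha z)|\leqslant\frac{|1+z|^4}{(\re z)^2}\,IG_m(\alpha).
\]
\item[(c)] For $m\geqslant3$ and $\alpha\in\HH$,
\[
|L_m(\alpha)|\leqslant\frac1m\left(1+\frac{|\alpha|}{\re\alpha}\right)\min\{1,4|\alpha|\}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Integration by parts in $U_m=\int_0^1p^{m-1}\dd\ell_\alpha(p)$ and $L_m=\int_0^1(1-p)^{m-1}\dd\ell_\alpha(p)$ gives
\begin{align}
L_m(\alpha)&=(m-1)\int_0^1\ell_\alpha(p)(1-p)^{m-2}\,\dd p,\label{eq:Lint}\\
IG_m(\alpha)&=(m-1)\int_0^1\{p-\ell_\alpha(p)\}\{p^{m-2}+(1-p)^{m-2}\}\,\dd p.\label{eq:IGint}
\end{align}
Both identities extend to $\HH$. By \eqref{eq:ybounds}, for each $p$ the function $f(\alpha)=\sqrt{p-\ell_\alpha(p)}$ maps $\HH$ holomorphically into itself and is real on $(0,\infty)$.

(a) The Herglotz representation of such a function is
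\[
f(\alpha)=c\alpha+\int_{[0,\infty)}\frac{\alpha}{\alpha^2+s^2}\,\rho(\dd s),
\]
with $c\geqslant0$ and $\rho$ a positive measure. Now $1/\{\alpha(\alpha^2+s^2)\}$ is the Laplace transform of $(1-\cos st)/s^2\geqslant0$, read as $t^2/2$ when $s=0$. So $f/\alpha^2$ is CM, and hence so is its square. Apply \eqref{eq:IGint}.

(b) The Schwarz--Pick lemma gives $\alpha|f'(\alpha)|\leqslant f(\alpha)$. With $d=|z-1|/|z+1|$, it also gives
\[
\frac{|f(\alpha z)|}{f(\alpha)}\leqslant\frac{1+d}{1-d}\leqslant\frac4{1-d^2}=\frac{|1+z|^2}{\re z}.
\]
Pass to $f^2$ and apply \eqref{eq:IGint}.

(c) Put $K=1+|\alpha|/\re\alpha$. The bound $K/m$ follows from \eqref{eq:Lint} and $|\ell_\alpha(p)|\leqslant Kp$. By Schwarz's lemma, $Y(u)=\int_0^uy_\alpha(v)\,\dd v/v$ also satisfies $|Y|\leqslant K$. Integrating by parts,
\[
L_m(\alpha)=-(m-1)\,\alpha\int_0^1Y(p^{1/\alpha})\,\dd\{p^2(1-p)^{m-2}\}.
\]
The total variation of $p^2(1-p)^{m-2}$ is at most $4\int_0^1p(1-p)^{m-2}\dd p=4/\{m(m-1)\}$, which gives the bound $4K|\alpha|/m$.
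\end{proof}

\section{Minimum variance unbiased estimation of the $m$th Gini index}\label{sec:03}

We now observe $X_1,\ldots,X_n$, with $\alpha$ and $\lambda$ unknown. For $n\geqslant m$, the estimator of \cite{VS2026a} is
\[
\widehat{IG}_m=\frac1{m\overline X}\binom nm^{-1}\sum_{|S|=m}\Bigl(\max_{i\in S}X_i-\min_{i\in S}X_i\Bigr).
\]
It lies in $[0,1]$, since the range of each subsample is at most its sum.

For $n\geqslant2$, put
\[
T=n\log\overline X-\sum_{i=1}^n\log X_i,\qquad \nu=\frac{n-1}2,\qquad
B_n(\alpha)=\prod_{j=1}^{n-1}\frac{\Gamma(\alpha)}{\Gamma(\alpha+j/n)}.
\]
The pair $(\overline X,T)$ is complete and sufficient, and its components are independent. The function $B_n$ is the Laplace transform of $b_n$, the convolution on $(0,\infty)$ of the functions
\[
(1-e^{-t})^{j/n-1}/\Gamma(j/n),\qquad j=1,\ldots,n-1 .
\]
The Dirichlet moment formula and Gauss's multiplication formula give $\E[e^{-zT}]=B_n(\alpha+z)/B_n(\alpha)$. So $T$ has density $e^{-\alpha t}b_n(t)/B_n(\alpha)$; see \cite{Glaser1976}. By the Lehmann--Scheff\'e theorem, $h(T)$ is the UMVUE of a function $\vartheta(\alpha)$ exactly when
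\begin{equation}\label{eq:crit}
\int_0^\infty e^{-\alpha t}h(t)b_n(t)\,\dd t=\vartheta(\alpha)B_n(\alpha)\qquad\text{for all }\alpha>0,
\end{equation}
with absolute convergence.

Gauss's integral for the digamma function gives
\begin{equation}\label{eq:tau}
\tau(\alpha):=\E[T]=-\frac{B_n'(\alpha)}{B_n(\alpha)}=\int_0^\infty e^{-\alpha t}\sum_{j=1}^{n-1}\frac{1-e^{-jt/n}}{1-e^{-t}}\,\dd t .
\end{equation}
By concavity the $j$th summand lies in $[j/n,1]$, so the sum lies in $[\nu,2\nu]$. A positive function $f$ is CM whenever $-(\log f)'$ is. Consequently,
\begin{equation}\label{eq:BCM}
\alpha^cB_n(\alpha)\ \text{ is CM for every }c\leqslant\nu .
\end{equation}

We also use the standard inversion theorem. Suppose that $f$ is holomorphic on $\HH$ and that, for some $c>1$, it is $O(|\alpha|^{-c})$ on every half-plane $\re\alpha\geqslant a>0$. Then $f$ is the absolutely convergent Laplace transform of
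\begin{equation}\label{eq:brom}
t\longmapsto\frac{a}{2\pi}\int_{\mathbb R}e^{at(1+i\eta)}f\bigl(a(1+i\eta)\bigr)\,\dd\eta,
\end{equation}
and this expression does not depend on $a>0$.

With the weights of Theorem \ref{thm:pf}, define
\[
u_j(t)=\sum_{k\geqslant1}w_{j,k}\,\frac kj\,e^{-kt/j},\qquad
g_m=u_m+\sum_{j=2}^m(-1)^j\binom{m-1}{j-1}u_j,
\]
and
\begin{equation}\label{eq:est}
\widetilde{IG}_m=\frac1{b_n(T)}\int_0^Tg_m(s)\,b_n(T-s)\,\dd s .
\end{equation}

\begin{theorem}\label{thm:exist}
For all $m\geqslant2$ and $n\geqslant2$, the statistic $\widetilde{IG}_m$ is bounded and is the UMVUE of $IG_m$. For $n=1$, no unbiased estimator exists.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:pf}, $u_j$ is positive and decreasing, has integral $1-1/j$, and has Laplace transform $U_j-1/j$. Since $\sum_{j=1}^m(-1)^{j-1}\binom{m-1}{j-1}/j=1/m$, equation \eqref{eq:ie} shows that $g_m$ has Laplace transform $IG_m$. Thus \eqref{eq:est} satisfies \eqref{eq:crit}.

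If $n\geqslant3$, then \eqref{eq:BCM} with $c=1$ shows that $b_n$ is non-decreasing, and so
\begin{equation}\label{eq:ub}
0\leqslant u_j*b_n\leqslant(1-1/j)\,b_n .
\end{equation}
If $n=2$, we have $b_2(s)\leqslant\sqrt{t/s}\,b_2(t)$ for $s\leqslant t$. Splitting the convolution at $t/2$ and using $u_j(s)\leqslant1/s$ gives $0\leqslant u_j*b_2\leqslant3\sqrt2\,b_2$. In both cases $\widetilde{IG}_m$ is bounded.

Suppose that $h(X_1)$ is unbiased. For fixed $\alpha$, the observation $X_1$ is complete for $\lambda$, so $h=IG_m(\alpha)$ almost everywhere. This cannot hold for all $\alpha$, because $IG_m$ is positive and tends to $0$ at infinity.
\end{proof}

\begin{remark}
For $m=n=2$, formula \eqref{eq:est} reduces to $\sqrt{1-e^{-T}}=|X_1-X_2|/(X_1+X_2)$, the sample Gini coefficient. Also $g_3=g_2$, which reflects the identity $IG_3=IG_2$. The first new kernel is $g_4=2u_4-3u_3+3u_2$.
\end{remark}

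The two terms of $IG_m=U_m-L_m$ behave very differently when $n<m$.

\begin{proposition}\label{prop:halves}
Let $m,n\geqslant2$. If $n\geqslant3$, the UMVUE of $U_m$ lies in $[1/m,1]$. In contrast, $L_m$ has a non-negative unbiased estimator if and only if $n\geqslant m$.
\end{proposition}
\begin{proof}
The UMVUE of $U_m$ is $1/m+(u_m*b_n)(T)/b_n(T)$, so the first claim is \eqref{eq:ub}.

If $n\geqslant m$, then $\min_{i\leqslant m}X_i/\sum_{i\leqslant m}X_i$ is unbiased for $L_m$, because it is independent of its denominator. Conversely, by \eqref{eq:ie} the UMVUE of $L_m$ is a function $h(T)$. If some unbiased estimator is non-negative, conditioning on $(\overline X,T)$ gives $h\geqslant0$. Then $L_mB_n$ is positive and non-increasing, by \eqref{eq:crit}. But the minimum is at most the geometric mean, so
\[
L_m(\alpha)B_n(\alpha)\leqslant\frac{\Gamma(\alpha+1/m)^m}{m\alpha\,\Gamma(\alpha)^m}\,B_n(\alpha)=O(\alpha^{m-n})\qquad(\alpha\to0).
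\]
This forces $n\geqslant m$.
\end{proof}

\begin{theorem}\label{thm:range}
If $n\geqslant9$, then $0\leqslant\widetilde{IG}_m\leqslant1$ almost surely for every $m\geqslant2$.
\end{theorem}
\begin{proof}
If $m\leqslant n$, then $\widetilde{IG}_m=\E[\widehat{IG}_m\mid\overline X,T]\in[0,1]$. We may therefore assume $m\geqslant10$. By \eqref{eq:crit} and the uniqueness of Laplace transforms, it suffices to show that $IG_mB_n$ and $(1-IG_m)B_n$ are CM. Since $\nu\geqslant4$, the function $\alpha^4B_n$ is CM by \eqref{eq:BCM}. Corollary \ref{cor:bounds}(a) then settles $IG_mB_n$. It remains to prove that
\[
\alpha^{-4}(1-IG_m)=\alpha^{-4}(1-U_m)+\alpha^{-4}L_m
\]
is CM. Write the inverse transforms of the two terms as $t^3A(t)/6$ and $t^3D(t)/6$. Fix $t>0$ and put $a=3/t$. We show that $A(t)\geqslant|D(t)|$.

By \eqref{eq:pf2}, $A(t)=\sum_kw_{m,k}\,\E[e^{-ktV/m}]$, where $V$ has density $3(1-v)^2$ on $(0,1)$. Since $\mathbb P(V>v)\leqslant e^{-3v}$, we have $\E[e^{-sV}]\geqslant3/(3+s)$ for $s\geqslant0$. Using \eqref{eq:pf2} again, we get $A(t)\geqslant1-U_m(a)$.

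Let $(P_1,\ldots,P_m)$ be $\text{Dirichlet}(a,\ldots,a)$. Then
\[
U_m(a)=\E\bigl[\max_iP_i\bigr]\leqslant\Bigl(\E\sum_iP_i^2\Bigr)^{1/2}=\Bigl(1-\frac{(m-1)a}{ma+1}\Bigr)^{1/2}.
\]
Treating $ma\geqslant2$ and $ma\leqslant2$ separately, and using $m\geqslant10$, we obtain
\[
A(t)\geqslant\frac{(m-1)a}{2(ma+1)}\geqslant\min\Bigl\{\frac{m-1}{3m},\frac{(m-1)a}6\Bigr\}\geqslant\frac{\min\{3,15a\}}m .
\]

On the other hand, \eqref{eq:brom} and Corollary \ref{cor:bounds}(c) give
\begin{align*}
|D(t)|&\leqslant\frac{e^3}{9\pi m}\int_{\mathbb R}\frac{1+\sqrt{1+\eta^2}}{(1+\eta^2)^2}\,\min\bigl\{1,4a\sqrt{1+\eta^2}\bigr\}\,\dd\eta\\
&\leqslant\frac{e^3}{9\pi m}\min\Bigl\{2+\frac\pi2,\ 4(2+\pi)a\Bigr\}
\leqslant\frac{\min\{2.6,\,14.7a\}}m,
\end{align*}
because $e^3/(9\pi)<0.711$. Hence $A+D\geqslant0$.
\end{proof}

Let $\mathcal I(\alpha)=(\log\Gamma)''(\alpha)-1/\alpha$ be the Fisher information for the shape when the rate is unknown. It satisfies the standard inequalities $1/(2\alpha^2)<\mathcal I(\alpha)<1/\alpha^2$. The Cram\'er--Rao bound for $IG_m$ is $IG_m'(\alpha)^2/\{n\mathcal I(\alpha)\}$.

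\begin{theorem}\label{thm:eff}
There is an absolute constant $C$ such that, for all $n\geqslant20$, $m\geqslant2$ and $\alpha,\lambda>0$,
\[
0\leqslant\Var(\widetilde{IG}_m)-\frac{IG_m'(\alpha)^2}{n\,\mathcal I(\alpha)}\leqslant\frac{C}{n^2}\,IG_m(\alpha)^2 .
\]
In particular, $\Var(\widetilde{IG}_m)/IG_m(\alpha)^2\leqslant8/n+C/n^2$.
\end{theorem}
\begin{proof}
All constants in this proof are absolute. Fix $\alpha$ and write $G=IG_m(\alpha)$ and $G'=IG_m'(\alpha)$. By Corollary \ref{cor:bounds}(b), $|G'|\leqslant2G/\alpha$, so the second claim follows from the first. By \eqref{eq:tau} and the multiplication formula,
\[
\sigma^2:=\Var(T)=-\tau'(\alpha)=n\mathcal I(\alpha)-n^2\mathcal I(n\alpha),\qquad\sigma^2\geqslant\nu/\alpha^2 .
\]
It follows that
\begin{equation}\label{eq:CR}
0\leqslant\frac{G'^2}{\sigma^2}-\frac{G'^2}{n\mathcal I(\alpha)}\leqslant\frac{8G^2}{n\nu}.
\end{equation}

Put $h(T)=\widetilde{IG}_m-G+G'\{T-\tau(\alpha)\}/\sigma^2$. Under shape $\beta$, its mean is
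\[
r(\beta)=IG_m(\beta)-G+G'\{\tau(\beta)-\tau(\alpha)\}/\sigma^2 .
\]
We have $r(\alpha)=r'(\alpha)=0$. As $\operatorname{Cov}(h(T),T)=-r'(\alpha)$, this gives
\[
\Var(\widetilde{IG}_m)=G'^2/\sigma^2+\E[h(T)^2].
\]
By \eqref{eq:CR}, it remains to show that $\E[h(T)^2]\leqslant CG^2/\nu^2$.

Corollary \ref{cor:bounds}(b) and the bound $|\tau(\alpha z)|\leqslant2\nu/(\alpha\re z)$ give $|r(\alpha z)|\leqslant CG|1+z|^4/(\re z)^2$ on $\HH$. Combining this with Cauchy's estimate at the double zero $z=1$, we get, for $a>0$ and $\eta\in\mathbb R$,
\begin{equation}\label{eq:rbound}
\bigl|r\bigl(\alpha a(1+i\eta)\bigr)\bigr|\leqslant CG\,\{(a-1)^2+\eta^2\}\,(a+1/a)^2(1+\eta^2)^2 .
\end{equation}

Let $e_\nu(t)=t^{\nu-1}/\Gamma(\nu)$, and let $k(t)e_\nu(t)$ be the inverse transform of $\beta^{-\nu}r(\beta)$. Apply \eqref{eq:brom} on the line $\re\beta=\nu/t$, and put $a=\nu/(\alpha t)$. Stirling's formula and \eqref{eq:rbound} give
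\[
|k(t)|\leqslant C\sqrt\nu\int_{\mathbb R}\frac{|r(\alpha a(1+i\eta))|}{(1+\eta^2)^{\nu/2}}\,\dd\eta
\leqslant CG\,\{(a-1)^2+1/\nu\}\,(a+1/a)^2 .
\]

By \eqref{eq:BCM}, $\beta^\nu B_n(\beta)$ is the Laplace transform of a positive measure $\Pi$. Thus $b_n=e_\nu*\Pi$ and $hb_n=(ke_\nu)*\Pi$ almost everywhere. The Cauchy--Schwarz inequality gives $h^2b_n\leqslant(k^2e_\nu)*\Pi$. Take Laplace transforms at $\alpha$ and divide by $B_n(\alpha)$. With $Z\sim\text{Gamma}(\nu,1)$, the result is
\[
\E[h(T)^2]\leqslant\E[k(Z/\alpha)^2]
\leqslant CG^2\,\E\left[\Bigl\{\Bigl(\frac\nu Z-1\Bigr)^4+\frac1{\nu^2}\Bigr\}\Bigl(\frac\nu Z+\frac Z\nu\Bigr)^4\right].
\]
For integers $-8\leqslant j\leqslant4$ and $\nu\geqslant9.5$, the factor $(Z/\nu)^j$ turns the law of $Z$ into a bounded multiple of the $\text{Gamma}(\nu+j,1)$ law. The fourth moment of that law about $\nu$ is $O(\nu^2)$. So the last expectation is $O(\nu^{-2})$, as required.
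\end{proof}

Theorem \ref{thm:lorenz} also applies to parameters that are not built from finitely many incomes.

\begin{corollary}\label{cor:quant}
For every $n\geqslant2$ and $p\in(0,1)$, the Lorenz ordinate $\ell_\alpha(p)$ and the $p$-quantile of $\text{Gamma}(\alpha,\lambda)$ have UMVUEs of finite variance.
\end{corollary}
\begin{proof}
Let $\mathcal N$ be the standard normal distribution function, and let $z_p=\mathcal N^{-1}(p)$. As $\alpha\to\infty$ in $\HH$,
\[
F_\alpha(\alpha+z\sqrt\alpha)=\mathcal N(z)+O(|\alpha|^{-1/2}),
\]
locally uniformly in $z\in\mathbb C$. For $z=0$ this is \citet[formula 8.11.12]{DLMF}, and Stirling's formula gives the same estimate for the derivative in $z$. By Rouch\'e's theorem, for large $|\alpha|$ the left side equals $p$ at a unique point near $z_p$. This point is $z_p+O(|\alpha|^{-1/2})$, is holomorphic in $\alpha$, and is real for real $\alpha$. The identity theorem therefore gives $q_\alpha(p^{1/\alpha})=\alpha+z_p\sqrt\alpha+O(1)$.

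Together with \eqref{eq:ell} and Theorem \ref{thm:lorenz}, this shows that $\ell_\alpha(p)$ and $q_\alpha(p^{1/\alpha})/\alpha$ both have the form $c_0+c_1\alpha^{-1/2}+r(\alpha)$. Here $r$ is holomorphic on $\HH$ and is $O(|\alpha|^{-1})$ on each half-plane $\re\alpha\geqslant a>0$. On these half-planes $B_n=O(|\alpha|^{-\nu})$, so \eqref{eq:brom} applies to $rB_n$. Its inverse transform is $O(t^\nu)$ near $0$, as we see by taking $a=1/t$. It is $O(e^{\varepsilon t})$ at infinity for every $\varepsilon>0$.

The inequalities $1/t\leqslant(1-e^{-t})^{-1}\leqslant(1+t)/t$ give $1\leqslant\Gamma(\nu)t^{1-\nu}b_n(t)\leqslant(1+t)^\nu$. Also $\alpha^{-1/2}B_n$ is the transform of $(\pi t)^{-1/2}*b_n$. Hence, for each of the two functions, \eqref{eq:crit} has a solution with $h(t)=O(e^{\varepsilon t})$ on $(0,\infty)$ for every $\varepsilon>0$. Such an $h(T)$ has finite variance.

This settles the Lorenz ordinate. The quantile equals $\mu\,q_\alpha(p^{1/\alpha})/\alpha$, so by independence its UMVUE is $\overline X\,h(T)$, with $h$ the solution for the second function.
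\end{proof}

\section{Illustrative comparison}\label{sec:04}

For $m\leqslant n$, the Rao--Blackwell theorem gives $\Var(\widetilde{IG}_m)\leqslant\Var(\widehat{IG}_m)$. To see how large the gain can be, take a standard exponential population and $m=n$. Then $\widehat{IG}_n=W/S$, where $W$ is the sample range and $S$ is the sample sum. The range has mean $H=\sum_{j<n}j^{-1}$ and variance $H^{(2)}=\sum_{j<n}j^{-2}$. Since $W/S$ is independent of $S$,
\[
\E[\widehat{IG}_n]=\frac Hn,\qquad \E\bigl[(\widehat{IG}_n)^2\bigr]=\frac{H^2+H^{(2)}}{n(n+1)}.
\]
Therefore, as $n\to\infty$,
\[
\frac{\Var(\widehat{IG}_n)}{IG_n^2}=\frac{nH^{(2)}/H^2-1}{n+1}\sim\frac{\pi^2}{6\log^2n},
\qquad\text{whereas}\qquad
\frac{\Var(\widetilde{IG}_n)}{IG_n^2}\leqslant\frac8n+\frac C{n^2}.
\]
The relative standard error thus improves from order $1/\log n$ to $O(n^{-1/2})$. The second bound continues to hold for every $m>n$, where $\widehat{IG}_m$ is undefined. The gain relies on the gamma model: for fixed $m$, the estimator $\widehat{IG}_m$ is consistent for any non-negative population with finite positive mean, and we make no such claim for $\widetilde{IG}_m$.

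\section{Concluding remarks}\label{sec:05}

Under gamma sampling, the sample size needed to estimate the $m$th Gini index without bias does not grow with $m$. Two observations give a UMVUE, nine keep it in $[0,1]$, and $O(\varepsilon^{-2})$ give relative standard error $\varepsilon$, for all orders and all parameter values. The threshold of two is sharp. We do not claim that nine is sharp: whether $\widetilde{IG}_m\in[0,1]$ for all $m$ when $2\leqslant n\leqslant8$ remains open. A related open question is whether $g_m\geqslant0$ for all $m$, that is, whether $IG_m$ is itself completely monotone in the shape. Since $g_m$ has integral $1$, a positive answer would extend Theorem \ref{thm:range} to all $n\geqslant3$.

\end{document}
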